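# The Price of Hidden States in Large-Scale Shrinkage Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $n$ normal means whose prior is switched by a hidden two-state Markov chain. The chain is unknown, as are the two priors, which have bounded support. Gang, Mukherjee and Sun (2020) stated that a Tweedie-type estimator asymptotically matches the oracle that sees the states. We determine when this is possible. For an explicit functional $\Gamma_n$ of the model, every estimator exceeds the oracle risk by at least a constant times $\Gamma_n$, and one data-driven estimator exceeds it by $O\{\Gamma_n+(\log n/\log\log n)^2\}$ in every model. The constants depend only on the support, and neither term can be improved. No separation, spectral gap or initialization condition is needed. For sparse signals, the oracle can be matched exactly when the mean length of a signal run is of larger order than the logarithm of the inverse sparsity. In a fixed model with distinct priors it cannot be matched at all. For that case we show that the minimax regret against the Bayes smoother has exact order $(\log n/\log\log n)^2$, as it does under independence.

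## 1 Introduction

Empirical Bayes shrinkage learns a prior from many parallel observations and uses it to estimate each of their means. In Gaussian noise, Tweedie's formula reduces this task to estimating the marginal density (Robbins 1956; Efron 2011). Brown and Greenshtein (2009) and Jiang and Zhang (2009) showed that nonparametric rules of this kind attain the oracle risk asymptotically. For independent means with bounded support, the optimal total regret is now known to be of order
$$\ell_n^2,\qquad\text{where }\ \ell_n=\frac{\log n}{\log\log n}.$$
The lower bound is due to Polyanskiy and Wu (2021) and the upper bound to Chen and Wu (2026). Han and Zhang (2026) treat correlated noise, with a coordinatewise Bayes rule as the benchmark.

Dependence among the means raises a different question, because neighbouring observations then carry information about each mean. Gang, Mukherjee and Sun (2020), henceforth GMS, model it by a hidden Markov model (HMM) with an in-control and an out-of-control state. Their main theorem states that the risk of a kernel-based estimator, divided by the risk of an oracle that knows the states, tends to one. It concerns a fixed chain, assumes a favourable initialization and gives no rate. We shall see that this limit fails for every estimator in a fixed model with distinct priors. The question is therefore in which models the state oracle can be matched, and how closely.

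The nearest results concern recovery of the states. Shue, Anderson and De Bruyne (2000) studied the smoothing error under rare transitions. Gassiat, Kaddouri and Naulet (2023) characterized the clustering risk when the transition probabilities are bounded below, and Kaddouri and Ndaoud (2026) did so for a slowly mixing symmetric chain with Gaussian emissions. De Castro, Gassiat and Le Corff (2017) estimated smoothing probabilities under identifiability conditions. Abraham, Gassiat and Naulet (2021, 2023) described how parameter estimation deteriorates when those conditions nearly fail.

This article determines the excess risk over the state oracle in every two-state model with bounded priors, up to constant factors and the unavoidable term $\ell_n^2$. The result is uniform over rare states, slow or nearly periodic chains, and arbitrarily close unknown priors. It gives a necessary and sufficient condition for the conclusion of GMS, together with an estimator that reaches that conclusion whenever the condition holds. For fixed chains we also obtain the exact order of the regret against the best attainable benchmark, the Bayes smoother.

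Section 2 describes the model and the oracles, and Section 3 constructs the estimators. Section 4 states their risk properties, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Shrinkage estimation with hidden states

### 2.1 Model and notation

We observe
$$X_i=\mu_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are independent $N(0,1)$ variables, independent of the means and states. Given the states $\theta\in\{0,1\}^n$, the means are independent and $\mu_i\sim g_{\theta_i}$. The states form a Markov chain with transition probabilities $a_{jk}$ and stationary law $(\psi_0,\psi_1)$. Write $\Lambda=(a_{01},a_{10},g_0,g_1)$ and $f_j=g_j*\phi$, where $\phi$ is the standard normal density. The risk of an estimator is its total squared error $R_n(\hat\mu)=\mathbb E\|\hat\mu-\mu\|^2$.

Fix $M>0$, and let $\mathcal F$ be the convex set of densities $g*\phi$ with $g$ supported on $[-M,M]$. Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$ unless stated otherwise.

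A *run* of a binary sequence is a maximal interval on which it is constant. A *switch* is a pair of adjacent sites with different labels.

### 2.2 Oracle estimator under independence

For $f=g*\phi\in\mathcal F$, the posterior mean under the prior $g$ is given by Tweedie's formula,
$$t_f(x)=x+f'(x)/f(x)\in[-M,M].$$
We abbreviate $t_{f_j}$ to $t_j$.

### 2.3 Oracle estimators under HMM dependence

The state oracle of GMS knows both $\theta$ and $\Lambda$, whereas the Bayes smoother knows only $\Lambda$:
$$\mu_i^{\sf OR}=t_{\theta_i}(X_i),\qquad \mu_i^{\sf B}=\sum_{j=0}^1t_j(X_i)\,\mathbb P(\theta_i=j\mid X).$$
These are $\mathbb E(\mu_i\mid X,\theta)$ and $\mathbb E(\mu_i\mid X)$. Their risks therefore satisfy $R_n^{\sf OR}\le R_n^{\sf B}\le R_n(\hat\mu)$ for every estimator $\hat\mu$.

The chain will enter our bounds through
$$\pi=\min(\psi_0,\psi_1),\qquad \lambda=\log(1/\pi),\qquad \rho=1-a_{01}-a_{10},\qquad \gamma=1-|\rho|.$$
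The priors will enter through
$$h=H(f_0,f_1),\qquad d=\int(t_1-t_0)^2(f_0+f_1).$$
Here $h$ measures how easily the states are told apart, and $d$ measures the cost of confusing them. Define
$$\Gamma_n=n\pi d\,\min\Big\{1,\ \frac{\gamma}{h^2}+\Big(\frac{\gamma\lambda}{h^2}\Big)^2\Big\},\tag{1}$$
with $\Gamma_n=0$ when $g_0=g_1$.

## 3 Data-driven estimators

### 3.1 The selection rule

Densities are fitted by pairwise tests, in the manner of Birgé (2006), using the bounded statistic of Baraud and Birgé (2018),
$$T_{q,r}=\frac{\sqrt r-\sqrt q}{\sqrt r+\sqrt q}.$$
A *candidate* for data $Y_1,\dots,Y_N$ is a list $s=(s_1,\dots,s_N)$ of positive densities. Put $\mathbf H^2(s,s')=\sum_kH^2(s_k,s'_k)$. Given finitely many candidates, weights $w(s)$ and a constant $\alpha>0$, we select a minimizer $\hat s$ of
$$\Upsilon(s)=w(s)+\max_{s'}\Big\{\alpha\sum_{k=1}^NT_{s_k,s_k'}(Y_k)+\frac{\alpha}{16}\mathbf H^2(s,s')-w(s')\Big\}.\tag{2}$$
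Ties are broken by a fixed rule throughout.

### 3.2 Choice of the candidates

For a class $\mathcal P$ of densities, let $\mathcal N_k(\mathcal P)$ be a maximal subset whose pairwise Hellinger distances exceed $(\ell_n/k)^{1/2}$. These nets are finite for the classes we use (Lemma S2). Put $\mathcal N_0(\mathcal F)=\{\phi\}$.

Let $\mathcal Z\subset\{0,1\}^N$ be a list of labellings, with weights satisfying $\sum_{z\in\mathcal Z}e^{-w(z)}\le1$. The *two-group fit* is rule (2) with $\alpha=1/16$ and the candidates
$$s_k=q_{z_k},\qquad z\in\mathcal Z,\qquad q_j\in\mathcal N_{\#\{k:z_k=j\}}(\mathcal F),$$
each carrying the weight $w(z)$. The *one-group fit* is the case of a single constant labelling with weight zero.

### 3.3 Initialization and the two estimators

The initial fit uses all labellings. Its weight $w_0(z)$ is minus the log-probability of $z$ under the following scheme.

- Draw $j$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$. Cut $\{1,\dots,N\}$ into $B$ consecutive cells of length $2^j$, the last possibly shorter.
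- Draw $k\in\{0,\dots,B-1\}$ with probability proportional to $2^{-k}$.
- Place switches at $k$ uniformly chosen boundaries between cells, and draw the first label with a fair coin.

**Algorithm 1** (input: a sequence of length $n\ge16$).

1. *Sample splitting.* Cut the first $5N$ sites, where $N=\lfloor n/5\rfloor$, into consecutive blocks of five. Estimate any remaining means by zero. A *fold* consists of the sites at one position within their blocks, indexed by block number. Take each fold in turn as the target, number the others 1 to 4, and perform steps 2–6.
2. *Initialization.* Run the two-group fit on fold 1 with the weights $w_0$. Keep only the densities $\hat q_0,\hat q_1$.
3. *Segmentation.* Let $Y_k$ be the observations in fold 2. For $\nu=1,\dots,\lceil\log 2n\rceil$, let $z^\nu$ maximize the Viterbi-type criterion
$$\frac1{16}\sum_kz_kT_{\hat q_0,\hat q_1}(Y_k)-\nu\cdot\#\{\text{switches of }z\}.$$
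4. *Choice of $\nu$.* Run the two-group fit on fold 3 with the list $\{z^\nu\}$ and the constant weight $\log\lceil\log2n\rceil$. Keep only the labelling $\hat z$.
5. *Refitting.* For each nonempty group $\{k:\hat z_k=j\}$, run the one-group fit on its observations in fold 4. Call the result $\hat f_j$.
6. *Shrinkage.* If the target site $i$ lies in block $k$ and $\hat z_k=j$, estimate $\mu_i$ by $t_{\hat f_j}(X_i)$.

Our main estimator $\hat\mu^{\sf S}$ applies Algorithm 1 separately to the odd-indexed and the even-indexed observations. It depends only on the data and $M$.

The second estimator is intended for chains with $a_{01},a_{10}\in[\eta,1-\eta]$, where $0<\eta<1/2$. Let $\mathcal P_\eta$ be the set of densities of $(X_1,X_2,X_3)$ in stationary models of this kind with $f_0,f_1\in\mathcal F$. For each member of $\mathcal P_\eta$, fix one such model that generates it.

**Algorithm 2.**

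1. Split the sequence into two consecutive halves. In one half, form $N=\lfloor n/6\rfloor$ consecutive disjoint triples.
2. Apply (2) to these triples, with the constant lists from $\mathcal N_N(\mathcal P_\eta)$, zero weights and a sufficiently small $\alpha=\alpha(\eta)$. Let $\hat\Lambda$ be the model attached to the selected density.
3. Run the Bayes smoother with parameter $\hat\Lambda$ on the other half alone.
4. Exchange the halves and repeat. Call the resulting estimator $\hat\mu^{\sf P}$.

### 3.4 Operational characteristics of the algorithms

Step 2 of Algorithm 1 is too crude to give sharp rates, but it only has to locate $f_0$ and $f_1$ to within $h/10$. When it does, step 3 misplaces each switch by $O(h^{-2})$ sites on average and may overlook short runs. When the data are too weak for step 2, the states are so similar, or one of them so rare, that confusing them is affordable. Step 5 estimates the *average* density of each group, so the algorithm never has to decide which situation it is in.

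Separating odd and even sites turns a nearly periodic chain into two persistent ones. Algorithm 2 does not need $\hat\Lambda$ to be close to $\Lambda$. It only needs the law of three consecutive observations to be accurate.

## 4 Risk properties of the proposed estimators

We use two assumptions.

**Assumption A1.** The chain is stationary and $0<a_{01},a_{10}<1$.

**Assumption A2.** The priors $g_0$ and $g_1$ are supported on $[-M,M]$.

All parameters except $M$ may vary with $n$. GMS state their bounded-support condition for $f_1$. A Gaussian convolution is positive everywhere, so we place the condition on the priors.

The first result holds for every fixed sequence of states and does not use the Markov property. Let $n_*$ be the number of occurrences of the less frequent label in $\theta$. Let $J$ be the number of runs, and $Q(m)$ the number of runs of length at most $m$.

**Lemma 1.** *Assume A2, and let $\hat\mu$ be the output of Algorithm 1. There is a constant $K=K(M)$ such that, for every $\theta\in\{0,1\}^n$ and every integer $1\le\nu\le\lceil\log2n\rceil$,*
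$$\mathbb E\big(\|\hat\mu-\mu\|^2-\|\mu^{\sf OR}-\mu\|^2\mid\theta\big)\lesssim d\,\min\Big\{n_*,\ ne^{-\nu}+\frac{J+\nu\,Q(K\nu/h^2)}{h^2}\Big\}+\ell_n^2.$$
*The first term is read as zero when $h=0$.*

Averaging over the chain gives the upper bound in our main result.

**Theorem 1.** *There are constants $c,C>0$, depending only on $M$, such that for every $n\ge32$ and every model satisfying A1 and A2,*
$$c\,\Gamma_n\ \le\ R_n^{\sf B}-R_n^{\sf OR}\ \le\ R_n(\hat\mu^{\sf S})-R_n^{\sf OR}\ \le\ C\,(\Gamma_n+\ell_n^2).\tag{3}$$
*Moreover, for all large $n$, every transition matrix and every estimator $\hat\mu$, there are priors satisfying A2 with $\Gamma_n=0$ and $R_n(\hat\mu)-R_n^{\sf OR}\ge c\,\ell_n^2$.*

The lower bound in (3) holds in each individual model, and it applies even to estimators that know $\Lambda$. It therefore yields an exact criterion for oracle optimality.

**Corollary 1.** *Consider any sequence of models satisfying A1 and A2 with $R_n^{\sf OR}/\ell_n^2\to\infty$. The following are equivalent:*

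1. *$R_n(\hat\mu_n)/R_n^{\sf OR}\to1$ for some sequence of estimators $\hat\mu_n$;*
2. *$R_n(\hat\mu^{\sf S})/R_n^{\sf OR}\to1$;*
3. *$\Gamma_n=o(R_n^{\sf OR})$.*

**Corollary 2.** *Fix priors $g_0\ne g_1$ satisfying A2, and let the chain vary with $n$ subject to A1.*

*(a) If neither prior is a point mass, the three statements hold if and only if $\pi\gamma\to0$.*

*(b) Suppose that $g_0$ is a point mass, $g_1$ is not, $\psi_1=\pi$, and $n\pi/\ell_n^2\to\infty$. Then the three statements hold if and only if $\gamma\log(1/\pi)\to0$.*

*Remark 1.* If $\pi\to0$ in (b), then $\gamma\asymp a_{10}$. The condition then says that the mean length $1/a_{10}$ of an out-of-control run is of larger order than $\log(1/\pi)$. A similar balance between length and rarity governs scan detection (Chan and Walther 2013).

*Remark 2.* In a fixed model with $g_0\ne g_1$, the quantity $\Gamma_n/n$ is a positive constant, while $R_n^{\sf OR}\le n$. Hence $\liminf R_n(\hat\mu)/R_n^{\sf OR}>1$ for every estimator, and the limit stated in Theorem 1 of GMS cannot hold there. Their argument compares the estimated posterior probabilities with the true ones. That comparison concerns the Bayes smoother and leaves the gap $R_n^{\sf B}-R_n^{\sf OR}$ untouched.

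For a fixed chain, the appropriate benchmark is thus $R_n^{\sf B}$. The next lemma shows that three-dimensional marginals control the smoother, uniformly down to the unidentifiable cases $f_0=f_1$ and $\rho=0$. It is a two-sided, nonparametric counterpart of a relative entropy bound of Abraham, Gassiat and Naulet (2021). In Lemma 2, in Theorem 2, and wherever $\mathcal P_\eta$ appears, constants may also depend on $\eta$.

**Lemma 2.** *Let $\Lambda$ and $\tilde\Lambda$ satisfy A1 and A2, with transition probabilities in $[\eta,1-\eta]$. Let $p,\tilde p\in\mathcal P_\eta$ be their three-dimensional marginals. For a sample of any length, let $p_i$ and $\tilde p_i$ be the conditional densities of $X_i$ given all other observations under the two models. Then*
$$\mathbb E_\Lambda H^2(p_i,\tilde p_i)\lesssim H^2(p,\tilde p).$$

**Theorem 2.** *Under A1 and A2, if $n\ge32$ and $a_{01},a_{10}\in[\eta,1-\eta]$, then*
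$$R_n(\hat\mu^{\sf P})-R_n^{\sf B}\le C(M,\eta)\,\ell_n^2.$$
*For each such transition matrix, the minimax value of $R_n(\hat\mu)-R_n^{\sf B}$ over the priors is of exact order $\ell_n^2$.*

In particular, $R_n(\hat\mu^{\sf P})/R_n^{\sf B}=1+O(\ell_n^2/n)$ in every fixed model of this class, unless $g_0=g_1$ is a point mass and $R_n^{\sf B}=0$.

## 5 Discussion

The excess risk over the state oracle has two sources. Not seeing the states costs $\Gamma_n$. Not knowing the model costs at most a constant factor and an additive $\ell_n^2$, which is already the cost of learning one prior from independent data.

The estimators search over large nets, and we do not claim that they are computationally practical. Whether a Baum–Welch type procedure attains (3) remains open. The noise variance and $M$ are taken as known, and $M$ is fixed, so the slowly growing supports permitted by Assumption A4 of GMS are not covered. Corollary 1 also leaves open the models whose oracle risk is $O(\ell_n^2)$.

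## Supplement

We write $\ell=\ell_n$. Three auxiliary lemmas precede the proofs of the results in Section 4.

### Auxiliary lemmas

**Lemma S1.** *For $f,\tilde f,f_0,f_1\in\mathcal F$:*

*(a) $\mathrm{KL}(f\|\tilde f)\le\chi^2(f\|\tilde f)\lesssim H^2(f,\tilde f)$;*

*(b) $\int(t_f-t_{\tilde f})^2f\lesssim\ell\,\{H^2(f,\tilde f)+1/n\}$;*

*(c) $h^2\lesssim d\lesssim\int(t_1-t_0)^2\min(f_0,f_1)$.*

*Proof.* (a) The comparison and the idea of its proof are due to Jia, Polyanskiy and Wu (2023). The first inequality is standard. On $\{f\le4\tilde f\}$ we have $(f-\tilde f)^2/\tilde f\le9(f^{1/2}-\tilde f^{1/2})^2$.

Let $x_0$ be the smallest $x\ge0$ with $f(x)\ge4\tilde f(x)$, if there is one. The function $\log(f/\tilde f)$ is $2M$-Lipschitz, and $(\log f)'(x)\le M-x$. Hence $f\ge2\tilde f$ and $f\gtrsim f(x_0)$ on $[x_0-(\log2)/(2M),\,x_0]$, which gives $H^2(f,\tilde f)\gtrsim f(x_0)$. Also $(f/\tilde f)(x_0)\le\max(4,e^{M^2/2})$, so
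$$\int_{x_0}^\infty f^2/\tilde f\lesssim f(x_0)\int_0^\infty e^{3Mu-u^2/2}\,du\lesssim H^2(f,\tilde f).$$
The negative half-line is treated symmetrically.

(b) Let $\varepsilon=H(f,\tilde f)$. For small $\varepsilon$, Theorem 1 of Chen and Wu (2026) bounds the integral by $C(M)\,\varepsilon^2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The integral is always at most $4M^2$. Part (b) follows by considering $\varepsilon\ge n^{-1/2}$ and $\varepsilon<n^{-1/2}$ separately.

(c) Every $f\in\mathcal F$ satisfies the Poincaré inequality $\mathrm{Var}_f(u)\le C(M)\int u'^2f$ (Bardet et al. 2018). Take $f=(f_0+f_1)/2$ and $u=f_1/(f_0+f_1)$, for which $u'=u(1-u)(t_1-t_0)$. Then
$$\frac{h^2}8\le\frac18\int\frac{(f_1-f_0)^2}{f_0+f_1}=\mathrm{Var}_f(u)\lesssim\int(t_1-t_0)^2\min(f_0,f_1)\le d.$$
The upper bound on $d$ follows from this display, from $|t_1-t_0|\le2M$, and from $f_0+f_1\le3\min(f_0,f_1)+2(\sqrt{f_1}-\sqrt{f_0})^2$. ∎

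By (b), $d\lesssim\ell(h^2+1/n)$. Consequently
$$d\,\min(n,\ell/h^2)\lesssim\ell^2.\tag{4}$$

For $\mathcal F$, the next lemma rests on the local entropy bound of Chen and Wu (2026). We give a proof that also covers $\mathcal P_\eta$, by counting low-rank tensors as in Doss et al. (2020).

**Lemma S2.** *Let $\mathcal P$ be $\mathcal F$ or $\mathcal P_\eta$. For $\kappa>0$, $1\le k\le n$ and any densities $s_1,\dots,s_k$,*
$$\sum_{q\in\mathcal N_k(\mathcal P)}\exp\Big\{-\kappa\sum_{i=1}^kH^2(s_i,q)\Big\}\le e^{C_\kappa\ell}.$$

*Proof.* We first show that a set $A\subset\mathcal P$ of Hellinger diameter at most $\varepsilon$, where $\varepsilon\ge n^{-1/2}$, is a union of at most $e^{C\ell}$ sets of diameter at most $\varepsilon/2$.

Let $r\in\{1,3\}$ be the dimension. Each $p\in\mathcal P$ satisfies $p\asymp F:=f^{\otimes r}$, where $f\in\mathcal F$ is its one-dimensional marginal. Fix $p^\circ\in A$, with corresponding $f^\circ$ and $F^\circ$, and put $\|u\|^2=\int u^2/F^\circ$.

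On $\{F\le2F^\circ\}$ we have $(p-p^\circ)^2\lesssim F^\circ(\sqrt p-\sqrt{p^\circ})^2$. Elsewhere $|p-p^\circ|\lesssim F-F^\circ$. By Lemma S1(a),
$$\chi^2(F\|F^\circ)=\{1+\chi^2(f\|f^\circ)\}^r-1\lesssim H^2(p,p^\circ).$$
Thus $\|p-p^\circ\|\lesssim\varepsilon$ for all $p\in A$.

Let $V$ consist of $\phi$ times the polynomials of degree less than $D$. Expand $e^{x\mu}$ in the formula $f(x)=\phi(x)\int e^{x\mu-\mu^2/2}g(d\mu)$. This approximates any $f\in\mathcal F$ by a member of $V$, with pointwise error at most $\phi(x)(M|x|)^De^{M|x|}/D!$. Since $f^\circ\ge\phi\, e^{-M|x|-M^2/2}$, the error has norm at most $(C/D)^{D/2}$ in $L^2(1/f^\circ)$. Members of $\mathcal F$ have bounded norm in this space. So for any constant $\delta\in(0,1/4]$ there is $D\asymp_\delta\ell$ such that every $p\in\mathcal P$ lies within $\delta\varepsilon/4$ of its projection on $V^{\otimes r}$.

The difference $p-p^\circ$ is a linear combination of tensor products of at most four densities. Its projection therefore has the form $\sum c_{j_1\dots j_r}e_{j_1}\otimes\dots\otimes e_{j_r}$, with orthonormal $e_1,\dots,e_4\in V$ and coefficients $O(\varepsilon)$. Round the four unit vectors to precision $c\delta$ and the coefficients to precision $c\delta\varepsilon$. This splits $A$ into at most $(C/\delta)^{4D+64}$ sets of norm diameter at most $\delta\varepsilon$.

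For $p,q$ in one such set, split the integral according to whether $\max(p,q)\ge\delta p^\circ$:
$$H^2(p,q)\le\int\frac{(p-q)^2}{\delta p^\circ}+\delta\int_{\{p<\delta p^\circ\}}p^\circ\le C\delta\varepsilon^2+4\delta H^2(p,p^\circ).$$
A small $\delta$ proves the claim.

Finally, for $j\ge0$ the set $\{q\in\mathcal P:\sum_iH^2(s_i,q)\le4^j\ell\}$ has diameter at most $2^{j+1}(\ell/k)^{1/2}$. By the claim it contains at most $e^{C(j+1)\ell}$ points of the net. The sum in the lemma is thus at most
$$e^{C\ell}+\sum_{j\ge1}e^{\{C(j+1)-\kappa4^{j-1}\}\ell}\le e^{C_\kappa\ell}.\qquad∎$$

We next record the properties of the tests. For any density $p$,
$$\int T_{q,r}\,p\le H^2(p,q)-\tfrac14H^2(q,r),\qquad\int T_{q,r}^2\,p\le2H^2(p,q)+2H^2(q,r).\tag{5}$$
For the first bound, put $m=(\sqrt r+\sqrt q)/2$, $\delta=(\sqrt r-\sqrt q)/2$ and $e=\sqrt p-m$. Then $T=\delta/m$, $|T|\le1$ and $\int m\delta=0$. Hence
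$$\int Tp=2\int e\delta+\int e^2T\le\int(e+\delta)^2-\int\delta^2,$$
which is the claim. The second bound follows from $p\le2(\sqrt p-\sqrt q)^2+2q$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (5) gives
$$\int e^{T_{q,r}/16}\,p\le\exp\big[\{9H^2(p,q)-H^2(q,r)\}/128\big].\tag{6}$$

Now consider rule (2). Suppose that a fixed candidate $s$ satisfies, for every $s'$,
$$\mathbb E\exp\Big\{\alpha\sum_kT_{s_k,s'_k}(Y_k)\Big\}\le\exp\Big\{A-\frac\alpha8\mathbf H^2(s,s')\Big\}.\tag{7}$$
Antisymmetry of $T$ gives $2\Upsilon(s)\ge\Upsilon(s)+\Upsilon(\hat s)\ge\alpha\mathbf H^2(s,\hat s)/8$. Bounding the maximum in $e^{\Upsilon(s)}$ by a sum, we obtain
$$\mathbb E\,e^{\alpha\mathbf H^2(s,\hat s)/16}\le e^{A+w(s)}\sum_{s'}e^{-w(s')-\alpha\mathbf H^2(s,s')/16}.\tag{8}$$

**Lemma S3.** *Let $Y_1,\dots,Y_N$, with $N\le n$, be independent with densities $p_k\in\mathcal F$. Write $p=(p_k)$.*

*(a) For every $z\in\mathcal Z$ and $q_0,q_1\in\mathcal F$, the two-group fit satisfies*
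$$\log\mathbb E\,e^{\mathbf H^2(p,\hat s)/512}\lesssim\sum_kH^2(p_k,q_{z_k})+w(z)+\ell.$$

*(b) The one-group fit $\hat f$ satisfies $\mathbb EH^2(\bar p,\hat f)\lesssim\ell/N$, where $\bar p=N^{-1}\sum_kp_k$.*

*Proof.* (a) Replace $q_0,q_1$ by nearest net points. This gives a candidate $s$ with $\mathbf H^2(p,s)\le2\sum_kH^2(p_k,q_{z_k})+4\ell$. By (6), condition (7) holds with $A=9\mathbf H^2(p,s)/128$. For each labelling, the sum in (8) factors over the two groups. Lemma S2 and $\sum_ze^{-w(z)}\le1$ therefore bound the whole sum by $e^{C\ell}$. The triangle inequality for $\mathbf H$ completes the proof.

(b) The arithmetic–geometric mean inequality gives $\prod_k\int e^{T/16}p_k\le(\int e^{T/16}\bar p)^N$. So the same argument applies with every $p_k$ replaced by $\bar p$. ∎

### Proof of Lemma 1

All expectations are conditional on $\theta$. The leftover sites cost $O(1)$, so it suffices to treat one target fold. Let $z^{(1)},\dots,z^{(4)}$ be the true state sequences of the other folds. At most $J-1$ blocks contain both states, so the state sequences of any two folds differ in at most $J-1$ places.

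Define the impurity of $\hat z$ relative to a labelling $z$ by
$$I(z)=\sum_{j=0}^1\ \min_{j'\in\{0,1\}}\#\{k:\hat z_k=j,\ z_k=j'\}.$$
Changing one entry of $z$ changes $I(z)$ by at most one, and $I(z^{(4)})\le n_*$ always.

*Step 1: reduction to impurity.* Write $\hat t_j=t_{\hat f_j}$ and
$$L(z)=\sum_k\int(\hat t_{\hat z_k}-t_{z_k})^2f_{z_k}.$$
The target fold is independent of the other four. Its excess risk is therefore $\mathbb EL(z)$, evaluated at its own state sequence.

For any function $t$ with values in $[-M,M]$ and for $j\ne j'$, the inequality $f_j\le2f_{j'}+2(\sqrt{f_1}-\sqrt{f_0})^2$ gives
$$\int(t-t_j)^2f_j\le2d+4\int(t-t_{j'})^2f_{j'}+16M^2h^2.$$
By Lemma S1(c), the excess risk is at most $4\,\mathbb EL(z^{(4)})+Cd(J-1)$.

Let $G=\{k:\hat z_k=j\}$ be nonempty, let $z=z^{(4)}$, and put $\bar f=|G|^{-1}\sum_{k\in G}f_{z_k}$. At each point, $t_{\bar f}$ is the average of the $t_{z_k}$ with weights $f_{z_k}$. Hence
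$$\sum_{k\in G}\int(\hat t_j-t_{z_k})^2f_{z_k}=\min_t\sum_{k\in G}\int(t-t_{z_k})^2f_{z_k}+|G|\int(\hat t_j-t_{\bar f})^2\bar f.$$
Bound the minimum by taking $t$ to be the Tweedie rule of the majority state in $G$. Given folds 1–3, the last term has expectation $O(\ell^2)$ by Lemmas S1(b) and S3(b). The excess risk is thus at most a constant times
$$d\,\mathbb EI(z^{(4)})+d(J-1)+\ell^2.$$

If $nh^2<1$, the lemma now follows from (4). Assume $nh^2\ge1$. Since $J-1\le2\min(n_*,J/h^2)$, by (4) it suffices to prove
$$h^2\,\mathbb EI(z^{(4)})\lesssim nh^2e^{-\nu}+J+\nu\,Q(K\nu/h^2)+\ell.\tag{9}$$

*Step 2: weak data.* Put $W=J\nu+nh^2e^{-\nu}+\ell$, and let $C_1$ be a large constant, to be fixed in Step 3. Suppose that $n_*h^2<C_1W$.

If $n_*h^2\le2C_1(nh^2e^{-\nu}+\ell)$, then (9) follows from $I(z^{(4)})\le n_*$. Otherwise $0<n_*h^2\le2C_1J\nu$. The less frequent state then has at least $\lfloor J/2\rfloor\ge J/3$ runs, and their mean length is at most $6C_1\nu/h^2$. By Markov's inequality, at least $J/6$ runs have length at most $12C_1\nu/h^2$. So $n_*h^2\le12C_1\nu\,Q(12C_1\nu/h^2)$, and (9) holds for $K\ge12C_1$.

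From now on, assume $n_*h^2\ge C_1W$.

*Step 3: the initialization succeeds.* Take the smallest $j\ge0$ with $2^jh^2\ge1$. Then $j\le\lceil\log_2n\rceil$, $2^jh^2\le2$ and $B-1\le nh^2$. Give each cell the label that $z^{(1)}$ has at its first site. The resulting labelling $z$ has $k\le J-1$ switches and differs from $z^{(1)}$ in at most $2^jJ$ places. Since $\binom{B-1}ke^{-k\nu}\le(1+e^{-\nu})^{B-1}$, we have $w_0(z)\lesssim W$.

Let $p$ be the list of true densities in fold 1. Lemma S3(a) gives $\mathbb Ee^{\mathbf H^2(p,\hat s)/512}\le e^{CW}$. For $C_1$ large, the event
$$\mathcal E=\{\mathbf H^2(p,\hat s)\le n_*h^2/1000\}$$
therefore fails with probability at most $e^{-cn_*h^2}$. Its complement contributes at most $n_*h^2e^{-cn_*h^2}\lesssim1$ to the left side of (9).

Each state occurs at least $n_*/5-J$ times in fold 1. This is at least $n_*/10$, because $J\le2n_*/C_1$. On $\mathcal E$, each $f_j$ is thus within $h/10$ of one of the two fitted densities, and these must be different ones. Exchanging $\hat q_0$ and $\hat q_1$ only complements the maximizers in the segmentation step. We may therefore assume that $H(f_j,\hat q_j)\le h/10$ for $j=0,1$.

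*Step 4: the segmentation.* Condition on fold 1, within $\mathcal E$. Write $z=z^{(2)}$ and
$$V_k=(1-2z_k)\,T_{\hat q_0,\hat q_1}(Y_k)/16.$$
The $V_k$ are independent, and (6) gives $\mathbb Ee^{V_k}\le e^{-\zeta}$ with $\zeta=h^2/256$. Let $S_m$ be the sum of $m$ consecutive $V_k$, starting from a fixed site and moving in a fixed direction. Then $e^{S_m+\zeta m}$ is a supermartingale, so
$$\mathbb P(S_{m'}\ge u\text{ for some }m'\ge m)\le e^{-u-\zeta m}.\tag{10}$$

Consider a maximal interval on which $z^\nu$ and $z$ disagree. Call its left end *anchored* if it is the left end of a run of $z$, and likewise for its right end. Flipping $z^\nu$ on the interval leaves the interior switches unchanged. It removes one switch at each unanchored end and adds at most one at each anchored end. The optimality of $z^\nu$ then leaves three cases.

- *No anchored end.* The sum of the $V_k$ over the interval is at least $2\nu$. If the interval covers site $k$, then either the leftward walk from $k$ or the rightward walk from $k+1$ reaches $\nu$. By (10), such intervals have expected total length at most $2ne^{-\nu}$.
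- *One anchored end.* The sum is nonnegative. For each of the $2J$ or fewer ends of runs, the expected length is at most $\sum_{m\ge1}e^{-\zeta m}\le1/\zeta$.
- *Two anchored ends.* The sum is at least $-2\nu$, and the interval begins with a whole run. If that run has length $m_0$, the probability of such an interval of length at least $m$ is at most $\min\{1,e^{2\nu-\zeta\max(m,m_0)}\}$. The sum of this bound over $m$ is $O(\nu/\zeta)$. When $m_0>4\nu/\zeta$, it is at most $\sum_{m\ge1}e^{-\zeta m/2}\le2/\zeta$.

A run of $z$ of length $m_0$ meets a run of $\theta$ of length at most $5m_0+8\le13m_0$, and distinct runs of $z$ meet distinct runs of $\theta$. For $K\ge13\cdot1024$ we conclude that
$$h^2\,\mathbb E\#\{k:z^\nu_k\ne z^{(2)}_k\}\lesssim nh^2e^{-\nu}+J+\nu\,Q(K\nu/h^2).\tag{11}$$

*Step 5: the choice of $\nu$.* Now let $p$ and $\hat s$ denote the true and fitted lists in fold 3. Every density $q$ satisfies $H^2(f_0,q)+H^2(f_1,q)\ge h^2/2$, so
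$$h^2I(z^{(3)})\le2\,\mathbf H^2(p,\hat s).$$
Given folds 1 and 2, apply Lemma S3(a) with the labelling $z^\nu$ and the densities $f_0,f_1$. By Jensen's inequality, the right side has conditional mean at most a constant times $h^2\#\{k:z^\nu_k\ne z^{(3)}_k\}+\ell$. Passing between folds 2, 3 and 4 costs $O(Jh^2)=O(J)$. Together with (11), this proves (9). ∎

### Proof of Theorem 1

Relabel the states so that $\psi_1=\pi$. Observed at every second site, the chain is stationary and Markov. It switches from 0 with probability $\pi\gamma_2$ and from 1 with probability $(1-\pi)\gamma_2$, where $\gamma_2=1-\rho^2\in[\gamma,2\gamma]$. Put $y=h^2/\gamma$, so that
$$\Gamma_n=n\pi d\,\min\{1,\ 1/y+\lambda^2/y^2\}.$$

*Upper bound.* We apply Lemma 1 to each of the two subsequences. We write $n$ for its length, which changes $\Gamma_n$ and $\ell$ only by constant factors.

A switch occurs at a given place with probability at most $4\pi\gamma$, and with conditional probability at most $2\gamma$ given the past. For $m<n$, a short first or last run requires a switch within $m$ steps of an end. Any other short run requires two switches within $m$ steps of each other. Hence
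$$\mathbb En_*\le n\pi,\qquad\mathbb EJ\le1+4n\pi\gamma,\qquad\mathbb EQ(m)\lesssim(\pi\gamma+n\pi\gamma^2)\,m\quad(m<n).$$

If $y\le1$, then $d\,\mathbb En_*\le\Gamma_n$. If $nh^2$ is below a constant, then $dn_*\lesssim\ell^2$ by (4). In the remaining case, take
$$\nu=\lceil\log\min(y/\pi,\ nh^2)\rceil.$$
This choice is allowed in Lemma 1, and $K\nu/h^2<n$ because $nh^2$ is large. Also $ne^{-\nu}\le n\pi/y+h^{-2}$ and $\nu^2\lesssim\lambda^2+y$. The second entry of the minimum in Lemma 1 therefore has mean at most a constant times
$$\frac{n\pi}y+\frac{n\pi\nu^2}{y^2}+\frac{1+\pi\nu^2/y}{h^2}\ \lesssim\ n\pi\Big(\frac1y+\frac{\lambda^2}{y^2}\Big)+\frac1{h^2},$$
where we used $\pi\lambda^2\le1$. The mean of a minimum is at most the minimum of the means. With (4), this proves the last inequality in (3).

*Lower bound: reduction to guessing a state.* We may assume $h>0$. Let $w_i=\mathbb P(\theta_i=1\mid X)$, and let $u_i$ be the same probability given all observations except $X_i$. By orthogonality and Bayes' formula,
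$$\begin{aligned}R_n^{\sf B}-R_n^{\sf OR}&=\sum_i\mathbb E\big[w_i(1-w_i)(t_1-t_0)^2(X_i)\big]\\&=\sum_i\mathbb E\int\frac{u_i(1-u_i)f_0f_1}{(1-u_i)f_0+u_if_1}\,(t_1-t_0)^2\ \gtrsim\ d\sum_i\mathbb E\min(u_i,1-u_i).\end{aligned}$$
The last step uses Lemma S1(c).

Extend the model to all integers by stationarity. Let $e_*$ be the smallest error probability for guessing $\theta_0$ from all the observations. Each summand above is at least $e_*$, so it suffices to prove
$$e_*\gtrsim\pi\min(1,\lambda^2/y^2)\qquad\text{and}\qquad e_*\gtrsim\pi\min(1,1/y).\tag{12}$$

For an integer $m\ge1$, reveal $\theta_{-2m}$ and $\theta_{2m}$, which can only reduce the error. Then only the observations strictly between these two sites are relevant. Let $P_\omega$ be their law given the path $\omega=(\theta_{2k})_{|k|\le m}$. It is a product of mixtures of $f_0$ and $f_1$.

If two paths differ only on an interval of $r$ interior sites, at most $3r$ factors differ. Joint convexity and Lemma S1(a) then give
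$$\mathrm{KL}(P_\omega\|P_{\omega'})\le C_2\,rh^2,$$
where we take $C_2\ge1$. Put $c_1=1/(4C_2)$.

We also use the following bound, valid for laws $P,P'$ and numbers $a,a'>0$:
$$\int\min(a\,dP,\ a'\,dP')\ge\tfrac12\min\{a,\ a'e^{-2\mathrm{KL}(P\|P')-2}\}.\tag{13}$$
Indeed, $\mathbb E_P(\log dP/dP')_+\le\mathrm{KL}+1$. So $\log dP/dP'\le2\,\mathrm{KL}+2$ with $P$-probability at least $1/2$.

*Overlooked runs.* Take $m=\lceil c_1\min(\lambda/h^2,1/\gamma_2)\rceil$, so that $(1-\gamma_2)^{2m-2}\ge1/2$. Consider the $m^2$ paths with $\omega_{\pm m}=0$ whose ones form an interval containing 0. Their total probability $a$ is at least $m^2\pi\gamma_2^2/8$.

The all-zero path has the same revealed values and probability $a'\ge1/16$. Let $P'$ be its observation law, and $P$ the mixture of the observation laws of the $m^2$ paths. By convexity,
$$\mathrm{KL}(P\|P')\le C_2(2m-1)h^2\le\lambda/2+2C_2.$$
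Now (13) gives $e_*\gtrsim\min(m^2\pi\gamma^2,\pi)$, which is the first bound in (12).

*Misplaced switches.* If $\gamma_2>1/2$, then $\lambda/y\gtrsim1$, and the first bound in (12) implies the second. Otherwise take $m=\lceil c_1\min(1/h^2,1/\gamma_2)\rceil$, and consider the paths $\omega^s_k=\mathbf 1\{k\ge s\}$ for $-m<s\le m$. They have the same revealed values, and each has probability at least $\pi\gamma_2/8$.

For $s\le0$, pair $\omega^s$ with $\omega^{s+m}$. The two paths differ at 0, and their divergence is at most $C_2mh^2\lesssim1$. Summing (13) over these $m$ disjoint pairs gives $e_*\gtrsim m\pi\gamma$. This is the second bound in (12), and (3) is proved.

*Necessity of $\ell_n^2$.* If $g_0=g_1=g$, the means are independent draws from $g$, whatever the transition matrix. Then $\Gamma_n=0$, and both oracles equal the ordinary Bayes rule. Theorem 1 of Polyanskiy and Wu (2021) states that, for large $n$, the minimax total regret over priors on $[-M,M]$ is at least $c(M)\ell_n^2$. This is the last assertion. ∎

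### Proofs of Corollaries 1 and 2

Corollary 1 follows by dividing (3) by $R_n^{\sf OR}$, since no estimator has risk below $R_n^{\sf B}$.

For Corollary 2, let constants depend on the fixed priors. Then $\Gamma_n\asymp n\pi\min\{1,\gamma+\gamma^2\lambda^2\}$. In (a), $R_n^{\sf OR}\asymp n$ and
$$\pi\gamma\lesssim\Gamma_n/n\lesssim\pi\gamma(1+\lambda)\lesssim(\pi\gamma)^{1/2}.$$
In (b), $R_n^{\sf OR}\asymp n\pi$. Since $\lambda\ge\log2$, we have $\gamma+\gamma^2\lambda^2\to0$ exactly when $\gamma\lambda\to0$. ∎

### Proof of Lemma 2

Put $\varepsilon=H(p,\tilde p)$. A tilde marks a quantity computed from $\tilde\Lambda$. Let $f=\psi_0f_0+\psi_1f_1$. We write $\|\cdot\|$ for the norm of $L^2(f)$ and its tensor powers, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable under $\Lambda$. Note that $\psi_0,\psi_1\in[\eta,1-\eta]$ and $|\rho|\le1-2\eta$.

We use two standard facts.

- **(F1)** The joint law of the observations on the two sides of a cut is at most $1/\eta$ times the product of their laws. This holds because $a_{jk}\le\psi_k/\eta$.
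- **(F2)** One filtering step contracts differences of predictive log-odds by the factor $1-2\eta$. Indeed, the step is a translation followed by the map $x\mapsto\log\{(a_{01}+a_{11}e^x)/(a_{00}+a_{10}e^x)\}$. The derivative of this map is bounded in absolute value by $\tanh\{\frac14|\log(a_{00}a_{11}/(a_{01}a_{10}))|\}\le1-2\eta$.

*Step 1: coordinates.* The following parametrization is close to that of Abraham, Gassiat and Naulet (2021, 2023). Put
$$\xi_j=\frac{j-\psi_1}{\sqrt{\psi_0\psi_1}},\qquad\kappa=\frac{\psi_0-\psi_1}{\sqrt{\psi_0\psi_1}},\qquad s=\sqrt{\psi_0\psi_1}\,\frac{f_1-f_0}f.$$
Then $\xi_j^2=1+\kappa\xi_j$, $f_j=f(1+\xi_js)$, and $\mathbb E(\xi_{\theta_{k+1}}\mid\theta_k)=\rho\,\xi_{\theta_k}$.

Write $\rho=\sigma|\rho|$ with $\sigma=\pm1$, and put $v=|\rho|^{1/2}s$ and $\beta=|\rho|^{1/2}\kappa$. Both $v$ and $\beta$ are uniformly $O(|\rho|^{1/2})$. With $v_k=v(X_k)$,
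$$p/f^{\otimes3}=1+\sigma(v_1v_2+v_2v_3)+\rho\sigma\,v_1v_3+\beta\,v_1v_2v_3.$$

Suppose that $F,\tilde F,FG,\tilde F\tilde G$ are densities, with $G$ and $\tilde G$ taking values in $[c,C]$. The triangle inequality gives
$$\|G-\tilde G\|_{L^2(F)}+H(F,\tilde F)\asymp H(FG,\tilde F\tilde G)+H(F,\tilde F).\tag{14}$$
Apply this to the laws of $(X_1,X_2)$, $(X_1,X_3)$ and $(X_1,X_2,X_3)$, using $H(f,\tilde f)\le\varepsilon$. We obtain
$$\|\sigma v^{\otimes2}-\tilde\sigma\tilde v^{\otimes2}\|+\|\rho\sigma v^{\otimes2}-\tilde\rho\tilde\sigma\tilde v^{\otimes2}\|+\|\beta v^{\otimes3}-\tilde\beta\tilde v^{\otimes3}\|\lesssim\varepsilon.\tag{15}$$
Let $\tau=\max(\|v\|,\|\tilde v\|)$ and $\rho_*=\max(|\rho|,|\tilde\rho|)$, so that $\tau\lesssim\rho_*^{1/2}$. The first two terms of (15) imply
$$|\rho-\tilde\rho|\,\tau^2\lesssim\varepsilon.\tag{16}$$

*Step 2: the filter.* By Bayes' formula, $\mathbb E(\xi_{\theta_k}\mid X_1,\dots,X_{k-1})=|\rho|^{1/2}Z_k$, where $Z_1=0$ and
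$$Z_{k+1}=\Psi_k(Z_k),\qquad\Psi_k(Z)=\frac{\rho Z+\sigma v_k(1+\beta Z)}{1+v_kZ}.$$
At $Z=Z_k$ the denominator is the predictive density divided by $f$, so it is at least $\eta$. The conditional mean of $\xi_{\theta_k}$ is $O(|\rho|)$, so $|Z_k|\lesssim|\rho|^{1/2}$. It follows that
$$Z_{k+1}=\rho Z_k+\sigma v_k+O(|\rho|^{1/2}|v_kZ_k|).\tag{17}$$
In particular $|Z_{k+1}|\le|\rho||Z_k|+C|v_k|$, and so $\|Z_k\|_2\lesssim\tau$. By (F1), $\|v_kZ_k\|_2\lesssim\tau^2$. These bounds also hold with either or both factors replaced by their tilde versions.

Let $Z^-=Z_i$. A stationary two-state chain is reversible, so the same recursion run from the right end gives a variable $Z^+$. Given all observations but $X_i$, the probability of $\theta_i=j$ is proportional to $\psi_j(1+\xi_j|\rho|^{1/2}Z^-)(1+\xi_j|\rho|^{1/2}Z^+)$. Therefore
$$p_i=f\,(1+vU),\qquad U=\frac{Z^-+Z^++\beta Z^-Z^+}{1+|\rho|Z^-Z^+}.\tag{18}$$
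The denominator of $U$ and the function $1+vU$ both lie in $[c,C]$. By (F1), $\|Z^-Z^+\|_2\lesssim\tau^2$, and likewise with tildes. In view of (14), it remains to prove
$$\mathbb E\|vU-\tilde v\tilde U\|^2\lesssim\varepsilon^2.\tag{19}$$
Let $c_0$ be a small constant, to be fixed in Step 4.

*Step 3: the case $\varepsilon\ge c_0\rho_*^{1/2}\tau^3$.* By (17) and (18),
$$\Big\|U-\sum_{k\ne i}\rho^{|k-i|-1}\sigma v_k\Big\|_2\lesssim\rho_*^{1/2}\tau^2,$$
and similarly for $\tilde U$. After multiplication by $v$ or $\tilde v$, these remainders have norm $O(\rho_*^{1/2}\tau^3)=O(\varepsilon)$. By (15) and (16), the linear terms differ in norm by at most
$$2\sum_{j\ge0}\|\rho^j\sigma v^{\otimes2}-\tilde\rho^j\tilde\sigma\tilde v^{\otimes2}\|\lesssim\sum_{j\ge0}(j+1)(1-2\eta)^{j-1}\varepsilon\lesssim\varepsilon.$$
This proves (19) in the first case.

*Step 4: the case $\varepsilon<c_0\rho_*^{1/2}\tau^3$.* Here $\varepsilon\lesssim c_0\tau^2$. Since $\|v^{\otimes2}+\tilde v^{\otimes2}\|\ge\tau^2$, (15) forces $\sigma=\tilde\sigma$ when $c_0$ is small.

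Relabelling the states of $\tilde\Lambda$ changes the signs of $\tilde v$ and $\tilde\beta$ without changing the law of the observations. So we may assume $\langle v,\tilde v\rangle\ge0$. Then
$$\|v^{\otimes2}-\tilde v^{\otimes2}\|\ge\|v-\tilde v\|\,\|v+\tilde v\|/\sqrt2\ge\tau\|v-\tilde v\|/\sqrt2.$$
From (15) and (16) we get
$$\|v-\tilde v\|\lesssim\varepsilon/\tau,\qquad|\rho-\tilde\rho|\lesssim\varepsilon/\tau^2,\qquad|\beta-\tilde\beta|\lesssim\varepsilon/\tau^3.\tag{20}$$
The last two bounds are $O(c_0\rho_*)$ and $O(c_0\rho_*^{1/2})$ respectively. Hence $\rho\ne0$, $\tilde\rho/\rho=1+O(c_0)$ and $\tilde\kappa-\kappa=O(c_0)$. Since $2\psi_1=1-\kappa/\sqrt{\kappa^2+4}$, also $\tilde\psi_1-\psi_1=O(c_0)$.

Put $u(Z)=\psi_1+(\psi_0\psi_1|\rho|)^{1/2}Z$. Then $u(Z_k)\in[\eta,1-\eta]$ is the predictive probability of state 1 under $\Lambda$. By the preceding estimates, $u(\tilde Z_k)$ is within $O(c_0)$ of the predictive probability under $\tilde\Lambda$. For small $c_0$, both $Z_k$ and $\tilde Z_k$ thus lie in the set
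$$\mathcal D=\{Z:\ \eta/2\le u(Z)\le1-\eta/2\}.$$

On $\mathcal D$ the denominator of $\Psi_k$ is at least $\eta/2$, and the metric
$$\Delta(Z,Z')=|\rho|^{-1/2}\,|\operatorname{logit}u(Z)-\operatorname{logit}u(Z')|$$
is equivalent to $|Z-Z'|$. The map $\Psi_k$ sends $\mathcal D$ into itself, and by (F2) it contracts $\Delta$. Comparing $\Psi_k$ and $\tilde\Psi_k$ at the point $\tilde Z_k$ gives
$$\Delta(Z_{k+1},\tilde Z_{k+1})\le(1-2\eta)\Delta(Z_k,\tilde Z_k)+C\big\{|v_k-\tilde v_k|+|\rho-\tilde\rho||\tilde Z_k|+|\beta-\tilde\beta||v_k\tilde Z_k|\big\}.$$
By (20) and Step 2, the expression in braces has $L^2$ norm $O(\varepsilon/\tau)$. So $\|Z^-{-}\tilde Z^-\|_2\lesssim\varepsilon/\tau$, and the same holds for $Z^+$. Now (18) yields
$$\|U-\tilde U\|_2\lesssim\varepsilon/\tau+(|\beta-\tilde\beta|+|\rho-\tilde\rho|)\,\tau^2\lesssim\varepsilon/\tau.$$
Together with $\|U\|_2\lesssim\tau$ and (20), this proves (19). ∎

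### Proof of Theorem 2

*Estimating the law of a triple.* Let $p\in\mathcal P_\eta$ be the true density of the triples $Y_k$, and let $\Theta_k$ be the corresponding triples of states. The $\Theta_k$ form a stationary Markov chain whose stationary and transition probabilities are all at least $\eta^3$.

For $T=T_{q,r}$ and $\alpha\le1$, put $b(z)=\log\mathbb E(e^{\alpha T(Y_k)}\mid\Theta_k=z)$. Then $|b(z)|\le2\alpha\,\mathbb E(|T(Y_k)|\mid\Theta_k=z)$. This and Jensen's inequality give
$$\|b\|_\infty^2\lesssim\alpha^2\int T^2p,\qquad\mathbb E\,b(\Theta_k)\le\alpha\int Tp+\alpha^2\int T^2p.$$
The chain forgets its starting point geometrically fast, so the Doob martingale of $\sum_kb(\Theta_k)$ has increments $O(\|b\|_\infty)$. By Hoeffding's lemma and (5),
$$\begin{aligned}\log\mathbb E\,e^{\alpha\sum_kT(Y_k)}=\log\mathbb E\,e^{\sum_kb(\Theta_k)}&\le N\Big\{\alpha\int Tp+C\alpha^2\int T^2p\Big\}\\&\le N\alpha\big\{2H^2(p,q)-\tfrac18H^2(q,r)\big\},\end{aligned}$$
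provided that $\alpha=\alpha(\eta)$ is small enough. Taking $q$ to be a net point nearest to $p$ verifies (7) with $A\le2\alpha\ell$. By (8) and Lemma S2, the selected density $\hat p$ satisfies
$$\mathbb EH^2(p,\hat p)\lesssim\ell/n.\tag{21}$$

*Smoothing the other half.* Let $m_i(\tilde\Lambda)$ be the smoother at site $i$, computed from that half alone with a fixed parameter $\tilde\Lambda$. Given the other observations in the half, $\mu_i$ has a prior on $[-M,M]$ and $X_i$ has density $p_i\in\mathcal F$. Thus $m_i(\Lambda)=t_{p_i}(X_i)$, and likewise $m_i(\tilde\Lambda)=t_{\tilde p_i}(X_i)$. Lemma S1(b) and Lemma 2 give
$$\mathbb E\{m_i(\tilde\Lambda)-m_i(\Lambda)\}^2\lesssim\ell\,\{H^2(p,\tilde p)+1/n\}.$$
By (F1), we may treat $\hat\Lambda$ as independent of this half at the cost of a factor $1/\eta$. With (21), this yields
$$\sum_i\mathbb E\{m_i(\hat\Lambda)-m_i(\Lambda)\}^2\lesssim\ell^2.$$

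The posterior log-odds of $\theta_i$ are the sum of the forward and backward predictive log-odds and a term that depends on the data only through $X_i$. By (F2), $|m_i(\Lambda)-\mu_i^{\sf B}|\lesssim(1-2\eta)^k$ when site $i$ is at distance $k$ from the cut. These differences have a bounded sum of squares. Adding the two halves,
$$R_n(\hat\mu^{\sf P})-R_n^{\sf B}=\mathbb E\|\hat\mu^{\sf P}-\mu^{\sf B}\|^2\lesssim\ell^2.$$
The matching lower bound comes from the submodel $g_0=g_1$, as at the end of the proof of Theorem 1. ∎
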